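# Score Optimal Reconciliation of Elliptical Forecasts: Uniform Recovery and Sharp Gaussian Efficiency Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Weights for probabilistic forecast reconciliation are often trained with the energy score, which depends on the aggregation structure and is widely regarded as insensitive to dependence. We determine how much statistical accuracy this costs. We take the base forecast and the true predictive distribution to be elliptical with constant scale matrices, the true location to be linear in given features, and location and spread to be reconciled with separate weights. Under smoothness and moment conditions, the global minimiser of the energy score over $R$ periods recovers the true location and scale with *relative* error of order $R^{-1/2}$. For a given number $m$ of bottom-level series, this holds uniformly over all hierarchies and all true scale matrices, however ill-conditioned.

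In the Gaussian case, the efficiency relative to maximum likelihood is at least $\sqrt3/2\approx0.866$ for the location weights and at least $3\sqrt3/8\approx0.650$ for every covariance between principal components. Both constants are sharp for every $m\ge2$. The asymptotic excess log score is at most $8/(3\sqrt3)+O(1/m)$ times that of maximum likelihood, and the leading constant is sharp. In contrast, worst-case Gaussian efficiency is zero for the variogram score of any order other than two. It is also zero for every radial kernel score valid in all dimensions, unless its kernel is a power of the distance plus a quadratic.

**Keywords:** Forecasting, Hierarchical Time Series, Scoring Rules, Asymptotic Relative Efficiency.

## 1 Introduction

Forecast reconciliation adjusts forecasts of a collection of time series so that they respect known linear constraints. For point forecasts, the standard methods rest on least squares theory (Hyndman et al., 2011; Wickramasuriya et al., 2019). Panagiotelis et al. (2023) carried reconciliation over to predictive distributions. They showed that a linear map can turn an elliptical base forecast with the wrong location and scale into the true predictive distribution. That map depends on the unknown truth, so it has to be learned. Having shown that the log score cannot compare coherent with incoherent forecasts, they proposed learning the weights from the energy score or the variogram score. Related sample-based objectives are used in end-to-end models (Rangapuram et al., 2021).

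This leaves open how well score optimisation recovers the truth from data, and there are grounds for pessimism. Aggregation produces covariance matrices with a few large eigenvalues and many small ones, and the energy score is dominated by the large ones. The score also changes when the full hierarchy is replaced by its bottom level. Pinson and Tastu (2013) found that it responds only weakly to wrong correlations, which prompted Scheuerer and Hamill (2015) to introduce the variogram score. The debate has continued through simulations (Ziel and Berk, 2019) and bounds on expected scores (Bernard and Müller, 2020).

Existing theory does not settle the question. Wickramasuriya (2024) shows that MinT is the best projection for the Gaussian log score when the error covariance is known. Minimum score estimators have a general sandwich variance formula (Dawid et al., 2016), but here that formula inverts a matrix which degenerates together with the true covariance. The closest work we know is Briol et al. (2019), who give a central limit theorem for kernel score estimators and analyse efficiency for Gaussian kernels and their mixtures in isotropic Gaussian models. Isotropic calculations can be misleading. For example, the spatial sign covariance matrix, another estimator built on Euclidean distance, can lose all of its efficiency as the covariance becomes ill-conditioned (Magyar and Tyler, 2014).

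We show that the energy score does not deteriorate in this way. First, for elliptical forecasts with constant scale, we prove a recovery theorem for the global score minimiser that is uniform over hierarchies and scale matrices. Second, for Gaussian forecasts, we obtain sharp worst-case efficiencies in the spirit of Hodges and Lehmann (1956). Third, we show that radial kernel scores outside the energy family, and the usual variogram scores, admit no such bound. Thus the score that was designed to detect dependence can be arbitrarily worse than the energy score at learning a covariance matrix.

Section 2 summarises the results. Section 3 describes the setting, Section 4 gives the recovery theorem, and Section 5 gives the Gaussian bounds. Section 6 treats other scoring rules and Section 7 concludes. The longer proofs are in Appendix A.

## 2 Outline of Main Results

All results concern exactly evaluated scores and scale matrices that are constant over time.

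- **Theorem 4.2** shows that energy score optimisation learns the location and scale of every series, and of every linear combination of series, to an accuracy measured against that combination's own scale. The asymptotic variances are bounded independently of the hierarchy, its size and the true scale matrix. The base scale matrix can be arbitrarily wrong.
- **Theorem 5.1** gives the sharp Gaussian efficiencies $0.866$ and $0.650$. It also shows that both efficiencies approach one when no principal component carries a substantial share of the variance.
- **Theorem 5.2** measures the whole fitted Gaussian distribution by the log score. For large $m$, its asymptotic excess loss is at most about $1.54$ times that of maximum likelihood.
- **Theorems 6.1 and 6.2** show that, for Gaussian forecasts, the corresponding loss of efficiency is unbounded for other radial kernel scores and for the usual variogram scores.

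## 3 Score Optimal Reconciliation

### 3.1 Forecasts and data

Let $S$ be an $n\times m$ matrix of rank $m\ge2$ whose columns span the coherent subspace. The usual example is a summing matrix. Allowing arbitrary $S$ also covers rescaled series and scoring of the bottom level alone.

A draw from the base forecast for period $t$ is $\hat y_t=\hat\mu_t+\hat\Sigma^{1/2}\boldsymbol\zeta$. Here $\boldsymbol\zeta$ is spherically distributed and $\hat\Sigma$ is any fixed positive definite matrix, for instance a diagonal one. Given features $x_t\in\mathbb R^k$, such as a constant and the base point forecasts, the reconciled draw is

$$\tilde y_t=S\{Bx_t+H(\hat y_t-\hat\mu_t)\}.\tag{1}$$

Its distribution depends on $H$ only through $\Omega=H\hat\Sigma H'$, which ranges over all positive semidefinite $m\times m$ matrices.

The map $S(d+G\hat y_t)$ of Panagiotelis et al. (2023) is the case $x_t=(1,\hat\mu_t')'$, $B=(d,G)$, $H=G$. For a fixed base forecast and $x_t=1$, the two constructions give the same family of distributions. When $\hat\mu_t$ varies, separate weights are needed in general, because matching the true location then already determines $G$.

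The weights minimise $\sum_{t=1}^R\mathrm{ES}(\tilde P_t,y_t)$, where $\tilde P_t$ is the distribution of (1) and

$$\mathrm{ES}(P,y)=\mathrm E\|Y-y\|-\tfrac12\mathrm E\|Y-Y^*\|,\qquad Y,Y^*\overset{iid}{\sim}P,$$

is the energy score (Gneiting and Raftery, 2007).

**Assumption 1** (Base forecast). A coordinate $\zeta$ of $\boldsymbol\zeta$ has a finite mean, distribution function $F$ and a positive, twice continuously differentiable density $f$. The functions $f,f',f''$ and $rf'(r)$ are bounded.

Put $c_f=\frac12\mathrm E|\zeta-\zeta^*|$, where $\zeta^*$ is an independent copy of $\zeta$, and define

$$\ell(r)=2F(r)-1,\qquad g(r)=c_f-2\int_r^\infty sf(s)\,ds.$$

The function $g$ is even, negative at zero, and increases with $|r|$ to $c_f$.

**Assumption 2** (True predictive distribution). Let $\Omega_0$ be positive definite. Write $S\Omega_0S'=U\Lambda U'$, where $U'U=I_m$, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ and $\lambda_1\ge\dots\ge\lambda_m>0$. The data satisfy

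$$y_t=SB_0x_t+U\Lambda^{1/2}z_t.$$

The process $(x_t,z_t)$ is stationary and ergodic with finite fourth moments, and $\mathrm Ex_tx_t'=I_k$. The vector $z_t$ has a spherical density and is independent of $x_t$ and the past jointly. It is scaled so that $\mathrm Eg(z_{t1})=0$.

For features that are not collinear, $\mathrm Ex_tx_t'=I_k$ is only a normalisation. So is the last condition, since exactly one rescaling of $z_t$ achieves it. It holds automatically when $z_{t1}$ has density $f$, and in that case $(B_0,\Omega_0)$ reproduces the true predictive distribution. The two shapes need not agree. For example, the base forecast may be Gaussian and the truth Student $t$ with more than four degrees of freedom. In all cases $S\Omega_0S'$ is proportional to the true predictive covariance.

### 3.2 Relative errors and projections

We describe $(B,\Omega)$ by its *relative error* $\theta=(\beta,D)$, defined by

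$$S(B-B_0)=U\Lambda^{1/2}\beta,\qquad S\Omega S'=U\Lambda^{1/2}(I+D)\Lambda^{1/2}U'.$$

Matrix norms are Frobenius norms. To interpret $\theta$, take a nondegenerate combination $c'y_t$ and let $a$ be the unit vector along $\Lambda^{1/2}U'c$. Then $a'\beta x_t$ is the error in its location, in units of its true scale, and $a'Da$ is the relative error in its squared scale.

Let $\xi\sim N(0,\Lambda)$. Let $\nu$ be the distribution of $u=\xi/\|\xi\|$ after the law of $\xi$ is reweighted by $\|\xi\|$. Then $\|\Lambda^{1/2}w\|$ is proportional to $\int|u'w|\,d\nu$. This gives the familiar representation of the energy score by one-dimensional projections (see Baringhaus and Franz, 2004). Up to a positive factor, the objective is

$$L(\theta)=\int\frac1R\sum_{t=1}^Rc\big(u'\beta x_t,\sigma(u);u'z_t\big)\,d\nu(u),\qquad\sigma(u)^2=1+u'Du,\tag{2}$$

where $c(a,\sigma;w)=\mathrm E|a+\sigma\zeta-w|-\sigma c_f$. The function $c$ is convex in $(a,\sigma)$. With $r=(w-a)/\sigma$,

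$$\partial_ac=-\ell(r),\qquad\partial_\sigma c=-g(r),\qquad\nabla^2c=\frac{2f(r)}{\sigma}\begin{pmatrix}1&r\\r&r^2\end{pmatrix}.\tag{3}$$

The objective (2) is not convex in $D$. The hierarchy and the true scale enter it only through $\nu$.

## 4 Recovering the Predictive Distribution

For a function $P$ on the unit sphere, let $\Pi_1P$ be the vector $b$ that minimises $\int(P-u'b)^2d\nu$. Let $\Pi_2P$ be the symmetric matrix $\Phi$ that minimises $\int(P-u'\Phi u)^2d\nu$. When $\Lambda$ is ill-conditioned, $\nu$ concentrates near a subspace and these regressions are nearly singular. The key fact is that their coefficients nevertheless stay bounded.

**Lemma 4.1** (Uniformly bounded projections). *Let $P$ be twice continuously differentiable on the closed unit ball of $\mathbb R^m$. Suppose that $P$ and its first and second partial derivatives are bounded in absolute value by $M$. Then every entry of $\Pi_1P$ and $\Pi_2P$ is at most $C_0M$ in absolute value, where $C_0$ depends on neither $m$ nor $\Lambda$.*

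*Proof.* See Appendix A.1. □

Put $a_0=2\mathrm Ef(z_{t1})$ and $a_2=\mathrm Ez_{t1}^2f(z_{t1})$, and define

$$\psi(z)=a_0^{-1}\Pi_1[\ell(u'z)],\qquad\Psi(z)=a_2^{-1}\Pi_2[g(u'z)],$$

$$\bar\theta=\frac1R\sum_{t=1}^R\big(\psi(z_t)x_t',\ \Psi(z_t)\big).$$

**Theorem 4.2** (Uniform recovery). *Suppose that Assumptions 1 and 2 hold.*

*(a) Fix $m$, $k$, $f$ and the process $(x_t,z_t)$. There are an almost surely finite $R_0$ and a random sequence $\delta_R\to0$ almost surely, neither depending on $(S,B_0,\Omega_0,\hat\Sigma)$, with the following property. For $R\ge R_0$, the total energy score has a unique global minimiser $(\hat B,\hat\Omega)$, and its relative error satisfies*

$$\|\hat\theta-\bar\theta\|\le\delta_R\|\bar\theta\|.$$

*(b) There is a constant $C$, depending only on $f$ and the law of $z_{t1}$, that bounds the second moments of $\Psi_{ij}(z_t)$, $a'\psi(z_t)$ and $a'\Psi(z_t)a$ for all $m$, $\Lambda$, $i$, $j$ and unit vectors $a$.*

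*(c) In the setting of (a), $\hat\theta=O_p(R^{-1/2})$ uniformly in $(S,B_0,\Omega_0,\hat\Sigma)$. For each choice of these, $\sqrt R\,\hat\theta$ is asymptotically normal with mean zero and the covariance of $(\psi(z_t)x_t',\Psi(z_t))$.*

*Proof.* Part (a) is proved in Appendix A.2.

For (b), write $z=z_t$ and let $Y$ be any random variable with $\mathrm EY^2=1$. Apply Lemma 4.1 to $P(u)=\mathrm E[Y\ell(u'z)]$ and to $P(u)=\mathrm E[Yg(u'z)]$. The functions $\ell,\ell',\ell'',g$ and $g''=2f+2rf'$ are bounded, and $|g'(r)|\le2|r|\sup f$. By the Cauchy–Schwarz inequality, $M$ can therefore be chosen in terms of $f$ and $\mathrm Ez_1^4$ alone. Taking the supremum over $Y$ bounds the second moment of each entry of $\psi$ and $\Psi$.

Changing the sign of $z_i$ changes the signs of $\psi_i$ and of $\Psi_{ij}$ for $j\ne i$, and leaves the other entries unchanged. Hence the $\psi_i$ are uncorrelated. Likewise, the $\Psi_{ij}$ with $i<j$ are uncorrelated with each other and with the diagonal entries. It follows that $\mathrm E(a'\psi)^2\le\max_i\mathrm E\psi_i^2$ and

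$$\mathrm E(a'\Psi a)^2=\mathrm E\Big(\sum_ia_i^2\Psi_{ii}\Big)^2+4\sum_{i<j}a_i^2a_j^2\,\mathrm E\Psi_{ij}^2\le3\max_{i,j}\mathrm E\Psi_{ij}^2.$$

For (c), the summands of $\bar\theta$ are stationary ergodic martingale differences. Thus $\mathrm E\|\bar\theta\|^2\le C(km+m^2)/R$, and the martingale central limit theorem (Billingsley, 1961) applies. Part (a) transfers both conclusions to $\hat\theta$. □

In particular, the sample size needed for a given relative accuracy does not grow with the condition number. The next observation is relevant to gradient-based training.

**Proposition 4.3** (No spurious minima of the expected score). *Under Assumptions 1 and 2, every local minimiser $(B,H)$ of the expected energy score satisfies $B=B_0$ and $H\hat\Sigma H'=\Omega_0$.*

*Proof.* For fixed $D$, the expectation of (2) is convex in $\beta$. Its unique minimiser is $\beta=0$, because zero is the unique median of $\sigma\zeta-z_{t1}$.

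At $\beta=0$, the expected integrand has $\sigma$-derivative $-\mathrm Eg(z_{t1}/\sigma)$, which has the sign of $\sigma-1$. If $D\neq0$, the expected score therefore decreases strictly along $(1-s)D$ for $0\le s\le1$. Write $H\hat\Sigma^{1/2}=\Omega^{1/2}O$, where $O$ has orthonormal rows. The corresponding path $\Omega_s$ lifts to the continuous path $\Omega_s^{1/2}O\hat\Sigma^{-1/2}$, which starts at $H$. □

## 5 Efficiency for Gaussian Forecasts

In this section $\zeta$ and $z_t$ are standard normal. The maximum likelihood estimator has influence function $(z_tx_t',\,z_tz_t'-I)$. Its asymptotic variance is therefore one for each entry of $\beta$ and for each off-diagonal entry of $D$. The corresponding efficiencies of score optimisation are $1/\mathrm E\psi_i^2$ and $1/\mathrm E\Psi_{ij}^2$.

In this case $\psi$ is also the influence function of the spatial Hodges–Lehmann estimator (Chaudhuri, 1992). See Möttönen et al. (1997) for efficiency calculations for the associated rank tests.

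Let $m_{\rm eff}=\operatorname{tr}(\Lambda)/\lambda_1$ denote the effective number of principal components.

**Theorem 5.1** (Sharp efficiency bounds). *Under Assumption 2, in the Gaussian case, for all $S$, $\Omega_0$ and $i\ne j$,*

$$\mathrm E\psi_i^2\le1+\Big(\frac2{\sqrt3}-1\Big)\frac1{m_{\rm eff}},\qquad\mathrm E\Psi_{ij}^2\le1+\Big(\frac8{3\sqrt3}-1\Big)\min\Big(1,\frac3{m_{\rm eff}}\Big).$$

*Hence every linear function of $\hat B$ has efficiency at least $\sqrt3/2$, and every off-diagonal entry of $\hat D$ has efficiency at least $3\sqrt3/8$. On every hierarchy with $m\ge2$, these are the exact infima as $\Omega_0$ and the parameter considered vary.*

*Proof.* Let $I=\{i\}$ or $I=\{i,j\}$, and write $\psi_I$ for $\psi_i$ or $\Psi_{ij}$ respectively. Put $z_I=\prod_{l\in I}z_l$ and $\gamma=|I|-\frac12$. Let $n_l=3$ for $l\in I$ and $n_l=1$ otherwise.

Since $\nu$ is invariant under sign changes,

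$$\psi_i=\frac{\int u_i\ell(u'z)\,d\nu}{a_0\int u_i^2\,d\nu},\qquad\Psi_{ij}=\frac{\int u_iu_jg(u'z)\,d\nu}{2a_2\int u_i^2u_j^2\,d\nu}.$$

Gaussian integration by parts gives $\mathrm E[z_I\psi_I]=1$. Here $g=c_f-2f$. Thus $\psi_I$ is proportional to the mixed partial derivative, in the coordinates $I$, of $z\mapsto\mathrm E\|\Lambda^{1/2}(z-z^*)\|$, where $z^*\sim N(0,I_m)$.

To compute this derivative, use

$$\|w\|\propto\int_0^\infty(1-e^{-s\|w\|^2/4})s^{-3/2}ds,\qquad\mathrm Ee^{-s\lambda_l(z_l-z_l^*)^2/4}=\frac{e^{-b_lz_l^2/2}}{(1+s\lambda_l/2)^{1/2}},$$

where $b_l=s\lambda_l/(2+s\lambda_l)$. Write $h_l(s)=s\lambda_l/(1+s\lambda_l)$, so that $b_l/(1+b_l)=h_l/2$. Differentiation gives

$$\psi_I(z)=z_I\int\prod_l(1+b_l)^{n_l/2}e^{-b_lz_l^2/2}\,\omega(ds),\qquad\omega(ds)\propto s^{\gamma-1}\prod_l(1+s\lambda_l)^{-n_l/2}ds.$$

The condition $\mathrm E[z_I\psi_I]=1$ says exactly that $\omega$ is a probability measure. Squaring and integrating over $z$ yields

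$$\mathrm E\psi_I^2=\iint\prod_l\big\{1-\tfrac14h_l(s)h_l(s')\big\}^{-n_l/2}\,\omega(ds)\,\omega(ds').\tag{4}$$

For $0\le\tau<1$ we have $1-\tau h_l=\{1+(1-\tau)s\lambda_l\}/(1+s\lambda_l)$. Rescaling $s$ therefore gives an identity whose right side does not involve $\Lambda$:

$$\int\prod_l(1-\tau h_l)^{-n_l/2}\,d\omega=(1-\tau)^{-\gamma}.\tag{5}$$

In (4), use $h_l(s')\le h_1(s')$, then (5), then convexity:

$$\mathrm E\psi_I^2\le\int(1-h_1/4)^{-\gamma}d\omega\le1+\{(4/3)^\gamma-1\}\int h_1\,d\omega.$$

Differentiating (5) at zero gives $\sum_ln_l\int h_l\,d\omega=2\gamma$. Since $h_l\ge h_1\lambda_l/\lambda_1$, we obtain $\int h_1d\omega\le\min(1,2\gamma/m_{\rm eff})$. This proves both inequalities. The entries of $\hat\beta$ are asymptotically uncorrelated, so the first bound extends to all linear functions of $\hat B$.

For sharpness, note that any $\Lambda$ arises on any hierarchy for a suitable $\Omega_0$. Take $\lambda_l=1$ for $l\le d$ and $\lambda_l=\varepsilon$ for $l>d$, where $d<m$ and $I$ are chosen so that $\sum_{l\le d}n_l=2\gamma$.

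As $\varepsilon\downarrow0$, the unnormalised density of $\omega$ increases to $s^{\gamma-1}(1+s)^{-\gamma}$. This limit is locally integrable but has infinite mass. Thus $h_l\to1$ in $\omega$-probability for $l\le d$. The remaining factors in (4) are at least one, so $\mathrm E\psi_I^2\to(4/3)^\gamma$. The choices $d=1$, $I=\{2\}$ and $d=1$, $I=\{1,2\}$ complete the proof. □

We now assess the fitted distribution as a whole. The fitted and true distributions both have densities on the coherent subspace, so the log score may be used to compare them. Let $\mathcal K_R$ be the excess expected log score of the fitted forecast at an independent copy of $(x_t,y_t)$. Let $\rho(S,\Omega_0)$ be the mean of the limit law of $R\mathcal K_R$, divided by the same quantity for maximum likelihood.

**Theorem 5.2** (Excess log score). *Under Assumption 2, in the Gaussian case, there is an absolute constant $C$ such that*

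$$\rho(S,\Omega_0)\le\min\Big\{\frac8{3\sqrt3}+\frac Cm,\ 1+\frac C{m_{\rm eff}}\Big\}.$$

*For fixed $k$ and any sequence of hierarchies with $m\to\infty$,*

$$\sup_{\Omega_0}\rho(S,\Omega_0)\longrightarrow\frac8{3\sqrt3}.$$

*Proof.* The Gaussian Kullback–Leibler formula gives $\mathcal K_R=\frac12\|\hat\beta\|^2+\frac14\|\hat D\|^2+O(\|\hat\theta\|^3)$. By Theorem 4.2(c),

$$\rho=\frac{k\sum_i\mathrm E\psi_i^2+\sum_{i<j}\mathrm E\Psi_{ij}^2+\frac12\sum_i\mathrm E\Psi_{ii}^2}{km+m(m+1)/2}.$$

Theorem 5.1 bounds the first two sums and Theorem 4.2(b) bounds the third. Together with $m_{\rm eff}\le m$, this gives the inequality.

For the limit, take $d=3$ in the sharpness construction above. Then $\mathrm E\Psi_{ij}^2\to8/(3\sqrt3)$ simultaneously for all $\binom{m-3}2$ pairs with $4\le i<j$. For fixed $k$, the number of these pairs divided by the denominator tends to one. □

## 6 Other Scoring Rules

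Consider the kernel score

$$\mathrm EK(\|Y-y\|^2)-\tfrac12\mathrm EK(\|Y-Y^*\|^2),\qquad K(r)=br+\int_0^\infty(1-e^{-sr/2})\,\mu(ds),\tag{6}$$

where $b\ge0$ and $\mu$ is a measure on $(0,\infty)$ with $\int\min(1,s)\,\mu(ds)<\infty$. By Schoenberg (1938), these are exactly the continuous radial kernels that vanish at zero and are conditionally negative definite in every dimension. We assume $\mu\ne0$, since otherwise the score depends only on the mean. The class contains the scores given by Gaussian, Laplace, Matérn and inverse multiquadric kernels, and finite mixtures of them over bandwidths.

**Theorem 6.1** (Only power kernels can have bounded loss). *Take any hierarchy with $m=5$, Gaussian forecasts with known mean zero, and $\Lambda=\operatorname{diag}(1,1,1,1,\varepsilon)$. Let $V(\varepsilon)$ be the asymptotic (sandwich) variance of the fifth diagonal entry of the covariance, in principal coordinates, when the covariance is fitted with the score (6). Unless*

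$$K(r)=cr^{\alpha/2}+br\quad\text{for some }c>0\text{ and }0<\alpha<2,$$

*$V(\varepsilon)$ has a positive limit as $\varepsilon\to0$. Since the maximum likelihood variance is $2\varepsilon^2$, the efficiency then tends to zero at rate $\varepsilon^2$.*

*Proof.* See Appendix A.3. □

The variogram score of order $p$ is $\sum_{i<j}(|y_i-y_j|^p-\mathrm E|Y_i-Y_j|^p)^2$. It fails on an even smaller hierarchy.

**Theorem 6.2** (Variogram score). *Consider three Gaussian bottom-level series and their total, with known mean zero and $\Omega_0=\operatorname{diag}(1,1,\varepsilon)$. Fit $\Omega$ with the variogram score of order $p>0$, $p\ne2$. As $\varepsilon\to0$, the asymptotic variance of $\hat\Omega_{33}$ has a positive limit. With the energy score it is $O(\varepsilon^2)$.*

*Proof.* Let $y_1,y_2,y_3$ be the bottom-level series. Up to sign, the six pairwise differences among the four series are $y_i\pm y_j$ for $i<j$. Their variances $\sigma_{i\pm j}^2$ are linear coordinates for $\Omega$, and

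$$4\Omega_{33}=\sigma^2_{1+3}+\sigma^2_{1-3}+\sigma^2_{2+3}+\sigma^2_{2-3}-\sigma^2_{1+2}-\sigma^2_{1-2}.$$

For large $R$, the minimiser therefore matches all six sample absolute moments of order $p$. The delta method gives the influence function of $\hat\Omega_{33}$. As $\varepsilon\to0$, it converges in $L^2$ to

$$\frac{|y_1|^p+|y_2|^p-2^{-p/2}\big(|y_1+y_2|^p+|y_1-y_2|^p\big)}{p\,\mathrm E|\zeta|^p}.$$

This function is continuous and nonzero at $(1,0)$, so its second moment is positive. The energy score statement follows from Theorem 4.2, whose proof is unchanged when $\beta$ is absent. □

## 7 Conclusions

In the elliptical model studied here, the energy score can change very little when a forecast is wrong in a direction of small variance, but the sampling noise in the corresponding estimating equation is small as well. Lemma 4.1 shows that the two effects balance for every hierarchy and every scale matrix. Theorem 6.1 shows that this balance is special to power kernels. A small difference in expected score is therefore not, by itself, evidence that a score is a poor training objective.

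The results have limits. They assume constant scale matrices and do not cover Monte Carlo error in the objective. They also do not cover the restriction $H=G$ with a time-varying base location. The sharp constants apply to the location weights and to the off-diagonal entries in principal coordinates. For the $m$ diagonal entries we obtain only an absolute constant, and the value given by the proof is large. That constant determines $C$ in Theorem 5.2. Finding its best value, and extending the theory to time-varying scale matrices, are natural next problems.

## References

Baringhaus, L. and C. Franz (2004). On a new multivariate two-sample test. *Journal of Multivariate Analysis* 88, 190–206.

Bernard, C. and A. Müller (2020). Dependence uncertainty bounds for the energy score and the multivariate Gini mean difference. *Dependence Modeling* 8, 239–253.

Billingsley, P. (1961). The Lindeberg–Lévy theorem for martingales. *Proceedings of the American Mathematical Society* 12, 788–792.

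Briol, F.-X., A. Barp, A. B. Duncan and M. Girolami (2019). Statistical inference for generative models with maximum mean discrepancy. arXiv:1906.05944.

Chaudhuri, P. (1992). Multivariate location estimation using extension of R-estimates through U-statistics type approach. *Annals of Statistics* 20, 897–916.

Dawid, A. P., M. Musio and L. Ventura (2016). Minimum scoring rule inference. *Scandinavian Journal of Statistics* 43, 123–138.

Gneiting, T. and A. E. Raftery (2007). Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association* 102, 359–378.

Hodges, J. L. and E. L. Lehmann (1956). The efficiency of some nonparametric competitors of the t-test. *Annals of Mathematical Statistics* 27, 324–335.

Hyndman, R. J., R. A. Ahmed, G. Athanasopoulos and H. L. Shang (2011). Optimal combination forecasts for hierarchical time series. *Computational Statistics and Data Analysis* 55, 2579–2589.

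Magyar, A. F. and D. E. Tyler (2014). The asymptotic inadmissibility of the spatial sign covariance matrix for elliptically symmetric distributions. *Biometrika* 101, 673–688.

Möttönen, J., H. Oja and J. Tienari (1997). On the efficiency of multivariate spatial sign and rank tests. *Annals of Statistics* 25, 542–552.

Panagiotelis, A., P. Gamakumara, G. Athanasopoulos and R. J. Hyndman (2023). Probabilistic forecast reconciliation: Properties, evaluation and score optimisation. *European Journal of Operational Research* 306, 693–706.

Pinson, P. and J. Tastu (2013). Discrimination ability of the energy score. Technical report, Technical University of Denmark.

Rangapuram, S. S., L. D. Werner, K. Benidis, P. Mercado, J. Gasthaus and T. Januschowski (2021). End-to-end learning of coherent probabilistic forecasts for hierarchical time series. *International Conference on Machine Learning*, 8832–8843.

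Scheuerer, M. and T. M. Hamill (2015). Variogram-based proper scoring rules for probabilistic forecasts of multivariate quantities. *Monthly Weather Review* 143, 1321–1334.

Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. *Annals of Mathematics* 39, 811–841.

Wickramasuriya, S. L. (2024). Probabilistic forecast reconciliation under the Gaussian framework. *Journal of Business & Economic Statistics* 42. arXiv:2103.11128.

Wickramasuriya, S. L., G. Athanasopoulos and R. J. Hyndman (2019). Optimal forecast reconciliation for hierarchical and grouped time series through trace minimization. *Journal of the American Statistical Association* 114, 804–819.

Ziel, F. and K. Berk (2019). Multivariate forecasting evaluation: On sensitive and strictly proper scoring rules. arXiv:1910.07325.

## A Theorem Proofs

### A.1 Proof of Lemma 4.1

Take $M=1$. By the sign invariance of $\nu$,

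$$(\Pi_1P)_i=\frac{\int u_iP\,d\nu}{\int u_i^2\,d\nu},\qquad(\Pi_2P)_{ij}=\frac{\int u_iu_jP\,d\nu}{2\int u_i^2u_j^2\,d\nu}\quad(i\ne j).$$

In the first formula, $P$ may be replaced by its part that is odd in $u_i$, which is bounded by $|u_i|$. In the second, it may be replaced by its part that is odd in both $u_i$ and $u_j$, which is bounded by $|u_iu_j|$. These entries are therefore at most one in absolute value. It remains to bound $\varphi_i=(\Pi_2P)_{ii}$.

**Step 1: the normal equations.** Put $v_i=u_i^2$, and write the average of $P$ over all sign changes as $Q(v)$. The $u_i$-derivative of that average vanishes at $u_i=0$, so $|\partial Q/\partial v_i|\le\frac12$. On the simplex, $|Q|\le1$, the oscillation of $Q$ is at most one, and $|Q(v)-Q(e_1)|\le1-v_1$. The normal equations are $\int v_i(Q-\varphi'v)\,d\nu=0$ for all $i$.

Let $w\sim N(0,I_m)$, $T=\sum_l\lambda_lw_l^2$ and $v_l=\lambda_lw_l^2/T$. Reweight the law of $w$ by $T^{-1/2}$, which is integrable since $m\ge2$. For the rest of this proof, expectations and covariances refer to the reweighted probability measure.

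The normal equations become $\mathrm E[w_i^2(Q-\varphi'v)]=0$. Sum over $i$ and use the independence of $\|w\|$ and $v$ to obtain $\mathrm E(Q-\varphi'v)=0$. Since $\sum_lv_l=1$, it follows that

$$\sum_{l\ne i}W_{il}(\varphi_i-\varphi_l)=\operatorname{Cov}(w_i^2,Q),\qquad W_{il}=-\operatorname{Cov}(w_i^2,v_l).\tag{7}$$

Write $p_l=\mathrm Ev_l$ and $q=1-p_1>0$.

**Step 2: lower bounds on the weights.** Let $s=\chi/T$, where $\chi$ is an independent $\chi_1^2$ variable. The joint density of $(s,w)$ is proportional to $s^{-1/2}\exp\{-(sT+\|w\|^2)/2\}$. Given $s$, the $w_l$ are thus independent $N(0,1-h_l)$, with $h_l=s\lambda_l/(1+s\lambda_l)$.

For functions $Y$ of $w$, we have $\mathrm E[v_lY]=\mathrm E[s\lambda_lw_l^2Y]$. Conditioning on $s$ now gives

$$p_l=\mathrm Eh_l,\qquad\mathrm Ew_i^2=1-p_i,\qquad\mathrm E[w_i^2v_l]=(1+2\cdot1_{\{i=l\}})\,\mathrm E[(1-h_i)h_l].$$

In particular $p_1\ge\dots\ge p_m$. Also $W_{il}=\operatorname{Cov}(h_i,h_l)$ for $i\ne l$. Each $h_l$ increases with $s$ and lies in $[0,1]$, so $0\le W_{il}\le p_i$.

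Put $X=\sum_lh_l$, which has mean one. Summing the last displayed identity over $l$ gives

$$d_i:=\operatorname{Cov}(h_i,X)=2\mathrm E[h_i(1-h_i)].$$

Since $d_i\ge\operatorname{Var}h_i$ and $d_i=2p_i(1-p_i)-2\operatorname{Var}h_i$, we have $d_i\ge\frac23p_i(1-p_i)$. Moreover $\operatorname{Var}X=\sum_id_i\le2q+2\sum_{i\ge2}p_i=4q$. By the Cauchy–Schwarz inequality,

$$\operatorname{Var}h_j\ge\frac{d_j^2}{4q}\ge\frac{p_j^2(1-p_j)^2}{9q}.$$

For $l\ge j$, the ratio $h_l/h_j$ is nondecreasing in $s$. Nondecreasing functions of $s$ are nonnegatively correlated under any law, including the law reweighted by $h_j$. Using this twice, for $i,l\ge j$,

$$\frac{\mathrm Eh_ih_l}{p_ip_l}\ge\frac{\mathrm Eh_ih_j}{p_ip_j}\ge\frac{\mathrm Eh_j^2}{p_j^2},\qquad\text{so}\qquad\operatorname{Cov}(h_i,h_l)\ge\frac{p_ip_l(1-p_j)^2}{9q}.$$

Take $j=1$, and then $j=2$ with $p_2\le\frac12$. This gives

$$\sum_{l\ge2}W_{1l}\ge\frac{p_1q^2}9,\qquad W_{il}\ge\frac{p_ip_l}{36q}\quad(i,l\ge2,\ i\ne l).\tag{8}$$

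**Step 3: upper bounds on the right side of (7).** Apply Gaussian integration by parts in $w_i$ to $T^{-1/2}(Q-\mathrm EQ)$. This gives

$$\operatorname{Cov}(w_i^2,Q)=\mathrm E\big[v_i\{2(e_i-v)'\nabla Q-(Q-\mathrm EQ)\}\big],$$

so $|\operatorname{Cov}(w_i^2,Q)|\le3p_i$.

For $i=1$ there is a second bound. Subtracting $Q(e_1)$ from $Q$ and using $W_{1l}\ge0$,

$$|\operatorname{Cov}(w_1^2,Q)|\le\mathrm E[w_1^2(1-v_1)]+q^2\le2q^2.$$

Use this bound if $p_1\ge\frac14$, and the bound $3p_1$ otherwise. In either case $|\operatorname{Cov}(w_1^2,Q)|\le8p_1q^2$.

**Step 4: a maximum principle.** By (7) with $i=1$ and (8), $\varphi_1$ lies within $72$ of a convex combination of $\varphi_2,\dots,\varphi_m$.

Let $i$ maximise $\varphi_l$ over $l\ge2$, and put $\bar\varphi=q^{-1}\sum_{l\ge2}p_l\varphi_l$. Then (7) and (8) give

$$3p_i\ge\frac{p_i}{36}(\varphi_i-\bar\varphi)-72p_i.$$

Thus $\varphi_i-\bar\varphi\le2700$. The same argument applies to $-Q$, so every $\varphi_l$, including $\varphi_1$, lies within $2772$ of $\bar\varphi$. Finally, $|\sum_lp_l\varphi_l|=|\mathrm EQ|\le1$. The lemma follows with $C_0=6000$. □

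### A.2 Proof of Theorem 4.2(a)

We construct a stationary point near the truth and then show that it is the global minimiser. The second step needs an inequality for quadratic forms. Write $u_\perp=(u_2,\dots,u_m)$, and define $\xi_\perp$ in the same way.

**Lemma A.1.** *Let $\sigma^2$ and $\sigma_*^2$ be nonnegative quadratic forms. Suppose that $\frac12\le\sigma_*\le2$ on the unit sphere and $\int\sigma\,d\nu\le4$. Then, with $C_m$ depending only on $m$,*

$$\int\Big(\|u_\perp\|+\sqrt{\lambda_2/\lambda_1}\Big)(\sigma-\sigma_*)^2\,d\nu\le C_m\int\frac{(\sigma-\sigma_*)^2}{1+\sigma}\,d\nu.$$

*Proof.* Take $\lambda_1=1$. For $\xi=\Lambda^{1/2}w$, put

$$N(w)^2=\sigma(\xi)^2+\|\xi\|^2,\qquad\Gamma(w)=\sigma(\xi)^2-\sigma_*(\xi)^2,$$

$$J(w)=\frac{\|\xi_\perp\|}{w_1^2+\|\xi_\perp\|^2}+\frac1{(w_1^2+w_2^2)^{1/2}}.$$

For standard normal $w$ we have $\mathrm EN\le5\sqrt m$. Hence the norm $N$ satisfies $N(w)\le C_m\|w\|$.

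At $u=\xi/\|\xi\|$, both $\sigma+\sigma_*$ and $1+\sigma$ are within constant factors of $N/\|\xi\|$. Also $\|\xi\|^2\ge\lambda_2(w_1^2+w_2^2)$. It therefore suffices to prove

$$\mathrm E[\Gamma^2N^{-2}J]\le C_m\,\mathrm E[\Gamma^2N^{-3}].$$

Both integrands are homogeneous of degree one, so we may replace the Gaussian measure by Lebesgue measure on the unit ball. After dividing $N$ by a constant, we may assume $N(w)\le\|w\|$.

For $\tau=1,\frac12,\frac14,\dots$, let $A_\tau=\{w:\|w\|\le1,\ N(w)\le\tau\}$. This symmetric convex body contains the ball of radius $\tau$, so its $\tau$-neighbourhood lies in $2A_\tau$. By Fubini's theorem, its projection along any $j$ coordinate axes has volume at most $C_m|A_\tau|/\tau^j$.

The first term of $J$ integrates to $\pi$ over $w_1$. The second integrates to $2\pi\tau$ over the disc $w_1^2+w_2^2\le\tau^2$, and is at most $1/\tau$ outside it. Thus

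$$\int_{A_\tau}J\le C_m|A_\tau|/\tau.$$

By John's theorem, a linear image of $A_\tau$ lies between the balls of radii $1$ and $\sqrt m$. Equivalence of norms on the space of quadratic forms then gives $|A_\tau|\sup_{A_\tau}\Gamma^2\le C_m\int_{A_\tau}\Gamma^2$. Summing over the shells $\tau/2<N\le\tau$,

$$\int\Gamma^2N^{-2}J\le\sum_\tau\frac4{\tau^2}\int_{A_\tau}\Gamma^2J\le C_m\sum_\tau\frac1{\tau^3}\int_{A_\tau}\Gamma^2\le C_m\int\Gamma^2N^{-3}.\qquad\square$$

We now prove the theorem. Below, constants do not depend on $\Lambda$. The symbol $o(1)$ denotes a quantity bounded by a sequence that does not depend on $\Lambda$ and tends to zero almost surely.

**Step 1: a stationary point.** For $\|u\|\le1$ and $\|\theta\|\le\frac12$, put $\sigma=(1+u'Du)^{1/2}$, $r_t=u'(z_t-\beta x_t)/\sigma$ and

$$Y_R(u,\theta)=\frac1R\sum_{t=1}^R\Big(\frac{\ell(r_t)x_t'}{a_0},\ \frac{g(r_t)}{a_2\sigma}\Big).$$

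This function does not involve $\Lambda$. The derivatives of its summands in $(u,\theta)$, up to order three, are continuous and bounded by a multiple of $(1+\|x_t\|+\|z_t\|)^4$. By the uniform ergodic theorem, $Y_R$ and these derivatives converge uniformly, almost surely, to $Y=\mathrm EY_R$ and its derivatives. On the unit sphere, Assumption 2 gives

$$Y(u,0)=0,\qquad\partial_\theta Y(u,0)\,\theta=-(u'\beta,\ u'Du).$$

Let $M_R(\theta)$ be obtained by applying $\Pi_1$ to the first $k$ components of $Y_R(\cdot,\theta)$ and $\Pi_2$ to the last. By (2) and (3), $\nabla L(\theta)=0$ if and only if $M_R(\theta)=0$. Also $M_R(0)=\bar\theta$.

Apply Lemma 4.1 to $Y_R(\cdot,0)-Y(\cdot,0)$ and to $\partial_\theta Y_R(\cdot,\theta)-\partial_\theta Y(\cdot,0)$. This shows that $\|\bar\theta\|=o(1)$, and that $I+\partial_\theta M_R(\theta)=o(1)$ uniformly on the ball $\|\theta\|\le2\|\bar\theta\|$. For large $R$, the map $\theta\mapsto\theta+M_R(\theta)$ is therefore a contraction of that ball into itself. Its fixed point $\theta_*$ satisfies

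$$\nabla L(\theta_*)=0,\qquad\|\theta_*-\bar\theta\|\le o(1)\|\bar\theta\|.$$

**Step 2: global optimality.** For a unit vector $u$, define the convex function

$$L_u(b,\sigma)=\frac1R\sum_{t=1}^Rc(b'x_t,\sigma;u'z_t),\qquad b\in\mathbb R^k,\ \sigma\ge0.$$

By (3), its Hessian converges uniformly in $u$, and in $(b,\sigma)$ near $(0,1)$, to a continuous limit. At $(0,1)$ this limit is $\operatorname{diag}(a_0I_k,2a_2)$. Hence, for large $R$, the $L_u$ are uniformly strongly convex on a fixed ball around $(0,1)$.

Let $(b_*,\sigma_*)$ be the values of $(\beta'u,\sigma(u))$ at $\theta_*$. Let $(b,\sigma)$ be their values at any competitor $\theta$, and let $\Delta(u)$ be the distance between the two pairs. By convexity, $L_u(b,\sigma)$ exceeds its tangent plane at $(b_*,\sigma_*)$ by at least $c\Delta^2/(1+\Delta)$, for some constant $c>0$.

Put $\eta(u)=\partial_\sigma L_u(b_*,\sigma_*)$. Stationarity in $\beta$ removes the integrated linear term in $b-b_*$. Stationarity in $D$ says that $\eta/\sigma_*$ is orthogonal in $L^2(\nu)$ to all quadratic forms. Since $2\sigma_*(\sigma-\sigma_*)=(\sigma^2-\sigma_*^2)-(\sigma-\sigma_*)^2$,

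$$\begin{aligned}L(\theta)-L(\theta_*)&\ge c\int\frac{\Delta^2}{1+\Delta}\,d\nu+\int\eta\,(\sigma-\sigma_*)\,d\nu\\&=c\int\frac{\Delta^2}{1+\Delta}\,d\nu-\int\frac{\eta\,(\sigma-\sigma_*)^2}{2\sigma_*}\,d\nu.\end{aligned}\tag{9}$$

The function $\eta$ is $-a_2\sigma_*$ times the last component of $Y_R(\cdot,\theta_*)$. Its supremum and its Lipschitz constant on the sphere are therefore $o(1)$. It is also even, so $|\eta(u)-\eta(e_1)|\le o(1)\|u_\perp\|$.

Orthogonality to $\sigma_*^2$ gives $\int\eta\sigma_*\,d\nu=0$. Since $\int\|u_\perp\|\,d\nu\le C_m\sqrt{\lambda_2/\lambda_1}$, this bounds $\eta(e_1)$, and we obtain

$$|\eta(u)|\le o(1)\Big(\|u_\perp\|+\sqrt{\lambda_2/\lambda_1}\Big).$$

Suppose now that $L(\theta)\le L(\theta_*)$. The first line of (9), together with $\Delta^2/(1+\Delta)\ge\Delta-1$, gives $\int\Delta\,d\nu\le2$ for large $R$. Hence $\int\sigma\,d\nu\le4$, and Lemma A.1 applies to the second line. Since $(\sigma-\sigma_*)^2/(1+\sigma)\le3\Delta^2/(1+\Delta)$,

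$$0\ge L(\theta)-L(\theta_*)\ge\{c-o(1)\}\int\frac{\Delta^2}{1+\Delta}\,d\nu.$$

The measure $\nu$ has full support, so $\theta=\theta_*$. Thus $\theta_*$ is the unique global minimiser. □

### A.3 Proof of Theorem 6.1

Work in principal coordinates. For a fitted covariance $\Sigma$, the score (6) equals

$$b\|y\|^2+\int\Big\{\tfrac12-\frac{\exp\{-s\,y'(I+s\Sigma)^{-1}y/2\}}{\det(I+s\Sigma)^{1/2}}+\frac1{2\det(I+2s\Sigma)^{1/2}}\Big\}\,\mu(ds).$$

Consider positive semidefinite $\Sigma$ near $\Lambda_0=\operatorname{diag}(I_4,0)$. The derivatives of the integrand in $\Sigma$ of order $j=1,2$ are bounded, uniformly in $y$, by a multiple of $s^j(1+s)^{-2}$. This is $\mu$-integrable. The gradient and Hessian of the score are therefore bounded and continuous up to $\varepsilon=0$.

Expressing the score divergence through characteristic functions shows that the expected Hessian at the truth is

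$$\mathcal H_\varepsilon[A,A]=\frac14\int s^2\,\mathrm E\big[(w'Aw)^2e^{-s\,w'\Lambda w}\big]\,\mu(ds),\qquad w\sim N(0,I_5).$$

This is positive definite on symmetric matrices, including at $\varepsilon=0$. Consequently $V(\varepsilon)\to V(0)$. Here $V(0)$ is the variance, for $y\sim N(0,\Lambda_0)$, of the derivative of the score at $\Lambda_0$ in the direction $A=\mathcal H_0^{-1}(e_5e_5')$.

The problem is invariant under orthogonal transformations of the first four coordinates. Hence $A=\operatorname{diag}(c_1I_4,c_2)$. Positive definiteness gives $c_2>0$.

By the heat equation, at $y\in\mathbb R^4\times\{0\}$ this directional derivative equals a constant plus

$$\mathrm E\,\Xi(\|y+X\|^2),\qquad\Xi(r)=c_1\{4K'(r)+2rK''(r)\}+c_2K'(r),\qquad X\sim N(0,\Lambda_0).$$

The calculation is done for each $s$ and then integrated against $\mu$. This is permitted because $K'(r)+r|K''(r)|\le C(1+1/r)$ and $\|x\|^{-2}$ is locally integrable in $\mathbb R^4$.

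Suppose that $V(0)=0$. Then the Gaussian convolution of $\Xi(\|\cdot\|^2)$ is constant on $\mathbb R^4$. Gaussian convolution is injective on tempered distributions, so $\Xi$ is constant.

If $c_1=0$, then $K'$ is constant, which contradicts $\mu\ne0$. Hence $rK''=\kappa K'+\kappa'$ for constants $\kappa$ and $\kappa'$. Up to an additive constant, $K'$ is then a multiple of $r^\kappa$ if $\kappa\ne0$, and a multiple of $\log r$ if $\kappa=0$.

By (6), $K'$ is strictly decreasing, is integrable at zero, and tends to $b$ at infinity. This forces $-1<\kappa<0$. Therefore $K(r)=cr^{\alpha/2}+br$, with $c>0$ and $\alpha=2(\kappa+1)\in(0,2)$. □
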